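\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cp}{\chi_{\parallel}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\good}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Mask-averaged gradients of wide, deep dropout networks at initialization:\\ one deterministic pass and a corrected depth scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dropout training minimizes a loss averaged over random masks, and estimates the gradient of this objective by sampling. Mean field theory predicts how the gradient decays with depth, but it relies on the \emph{gradient independence assumption}, and simulations of Huang et al.\ disagree with it. We determine the gradient without this assumption. We consider fully-connected networks at Gaussian initialization, with width $N$, depth $o(N)$, nonzero bias variance, a Lipschitz activation, and a smooth strictly convex loss of a scalar output. We assume that the variance converges to an attracting fixed point, where the slopes $\cp$ and $\chi_2$ of the variance and correlation maps satisfy $\cp^2\ne\chi_2$. First, backpropagation through one deterministic network, a form of fast dropout, gives the gradient of the dropout objective for an example, in any hidden layer, with \emph{relative} error tending to zero. If $\cp^2$ is below the usual gradient growth factor $\chi_1$, as it is for Tanh and ReLU, an average of sampled gradients needs exponentially many masks, in the distance $k$ from the output, to be as accurate in mean square. Second, the squared norm of this gradient has order $N\chi_2^k+\cp^{2k}$. The mean field depth scale is therefore wrong when $\cp^2>\chi_2$, which includes ReLU networks just below their critical weight variance. Finally, for $\cp^2<\chi_1$, depth at most $N^{1-\epsilon}$, and layers away from both ends, we find the limit law of the sampled gradient metrics and explain the two regularities reported by Huang et al.
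\end{abstract}

\section{Introduction}

Dropout \cite{srivastava} is one of the standard ways to regularize a deep neural network. Units are removed at random at every step, so the quantity being minimized is the loss averaged over all masks. We call it the \emph{dropout objective}. Its gradient is a sum of exponentially many terms, and training replaces this sum by a sample.

Mean field theory \cite{poole,schoenholz} describes such networks at random initialization and infinite width. It predicts that the squared gradient for one input is multiplied by a factor $\chi_1$ in each layer, and that the inner product of two gradients with independent masks is multiplied by a smaller factor $\chi_2$. The second factor is the one that should govern the gradient of the dropout objective.

However, both predictions are derived under the \emph{gradient independence assumption}, which replaces the weights in the backward pass by an independent copy. Huang et al.\ \cite{huang} asked what happens when the true weights are used. They computed the gradient metrics of linear dropout networks and regarded the nonlinear case as intractable. In simulations they found that the inner product of two gradients follows $\chi_1$ rather than $\chi_2$, against both mean field theory and their own formula, and that the variance of each metric is proportional to its squared mean. This leaves open how large the gradient of the dropout objective is, and whether backpropagation with sampled masks finds it.

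We answer these questions for fully-connected networks of width $N$ and depth $o(N)$ at Gaussian initialization. We assume a nonzero bias variance, a Lipschitz activation, a smooth strictly convex loss of one output, and an attracting variance fixed point whose slope $\cp$ satisfies $\cp^2\neq\chi_2$. Our main result is that, for a given example, one backward pass through a deterministic network gives the gradient of the dropout objective with vanishing relative error (Theorem~\ref{thm:pass}). We also show that $k$ layers from the output this gradient has squared norm of order $N\chi_2^k+\cp^{2k}$ (Theorem~\ref{thm:scale}). The second term is caused by the reuse of weights, and the independence assumption misses it.

When $\cp^2<\chi_1$, the mask-averaged gradient is exponentially smaller than the sampled gradients of which it is the average. The deterministic pass thus captures an exponential cancellation, and plain sampling needs exponentially many masks to do the same (Corollary~\ref{cor:sampling}). In this case, for depth at most $N^{1-\epsilon}$ and layers away from both ends, we further show that the $\chi_1$ law of \cite{huang} describes the sampling noise (Theorem~\ref{thm:pair}).

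\section{Related Work}

The depth scales of dropout networks were introduced in \cite{schoenholz}. They were developed for noisy ReLU networks in \cite{pretorius} and near the edge of chaos in \cite{sarmiento}. We take the name \emph{parallel susceptibility} for $\cp$ from \cite{roberts}. The closest work is \cite{huang}. Its formula for linear networks with $N$ outputs contains a geometric series whose last term is $\cp^{2k}$ in our notation, and this term suggested Theorem~\ref{thm:scale}.

The gradient independence assumption was justified at fixed depth by Yang \cite{yang19,yang20}, and with convergence rates by Mosig Garc\'ia \cite{mosig}. For depth comparable to width, Hanin and Nica \cite{hanin} proved that the gradient norm of a ReLU network is log-normal. Caesar \cite{caesar} computed the $1/N$ drift of its logarithm for other activations, including the effect of alignment with the forward signal. These results do not resolve an average that is exponentially smaller than its terms. Like \cite{yang19}, we use the Gaussian conditioning method of \cite{bolthausen,bayati}.

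Replacing the masks by a propagated mean and variance is the \emph{fast dropout} method of Wang and Manning \cite{wang}; see also \cite{bayer,baldi}. Our deterministic network is their method with one variance per layer. The algorithm is thus essentially known, and our contribution is its guarantee. A central limit argument makes a small \emph{absolute} error in each layer, which says nothing once the gradient is exponentially small. Moment propagation has been compared with sampling for the expected output of wide random networks of fixed depth \cite{wu}. For large residual networks, \cite{maass} shows that the dropout noise in the forward and backward passes vanishes in the limit, whereas in our setting it can dominate.

Finally, the exploding variance of pathwise gradient estimators is a known obstacle in chaotic systems \cite{parmas,metz}. Corollary~\ref{cor:sampling} quantifies it for dropout, in the ordered phase as well as the chaotic one.

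\section{Background}

In this section we fix the model and the assumptions, and recall the mean field quantities of the forward and backward passes.

\subsection{Feed Forward}

Consider a network with $L$ hidden layers of width $N$, an input $x\in\R^N$, and one output $f=z^{L+1}$. With $u^0=\sigma_w\,p^0\odot x/\rho$, it is defined by
\begin{equation}
z^l=\sigma_w^{-1}W^lu^{l-1}+b^l,\qquad u^l=\frac{\sigma_w}{\rho}\,p^l\odot\phi(z^l).
\end{equation}
Here $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/N)$, $b^l_i\sim\mathcal N(0,\sigma_b^2)$ and $p^l_i\sim\mathrm{Bernoulli}(\rho)$ are independent. The factor $\sigma_w$ is included in $u^l$ only to shorten formulas. The loss is $\Loss=\ell(f)$. We write $\E_p$ for the average over masks with the weights and biases fixed, and $\E$ for the full expectation.

Let $g$ be a standard Gaussian. The mean field variance starts from $q_1=\sigma_w^2\|x\|^2/(\rho N)+\sigma_b^2$ and follows
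\begin{equation}
q_{l+1}=V(q_l),\qquad V(t)=\frac{\sigma_w^2}{\rho}\E\,\phi(\sqrt t\,g)^2+\sigma_b^2 .
\end{equation}
Throughout the paper we assume the following.
\begin{itemize}
\item[(A1)] $0<\rho<1$ and $\sigma_w,\sigma_b>0$. The activation $\phi$ is Lipschitz and not constant. The function $\ell$ is strictly convex with Lipschitz derivative. The entries of $x$ are bounded by a constant, and $\|x\|^2/N$ is a fixed positive number.
\item[(A2)] $q_l$ converges to a limit $q$, and $\cp:=V'(q)$ satisfies $|\cp|<1$.
\end{itemize}
Two copies $a,b$ of the network with the same weights and independent masks have mean field covariance $r_l$, given by
\begin{equation}
r_1=\sigma_w^2\|x\|^2/N+\sigma_b^2,\qquad r_{l+1}=\sigma_w^2\,\E\,\phi(z_a)\phi(z_b)+\sigma_b^2,
\end{equation}
where $z_a,z_b$ are centered Gaussians with variance $q_l$ and covariance $r_l$. This sequence has a limit $r\in[\sigma_b^2,q)$ (Lemma~\ref{lem:mf}). At the fixed point $(q,r)$ we put
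\begin{equation}
\chi_1=\frac{\sigma_w^2}{\rho}\E\,\phi'(z_a)^2,\qquad \chi_2=\sigma_w^2\,\E\,\phi'(z_a)\phi'(z_b).
\end{equation}
The same lemma gives $0<\chi_2<1$ and $\chi_2\le\rho\chi_1$.

\subsection{Back Propagation}

Let $\delta^l=\partial\Loss/\partial z^l$ and $d^l=\sigma_w\,p^l\odot\phi'(z^l)/\rho$. Then $\delta^{L+1}=\ell'(f)$ and
\begin{equation}\label{eq:bp}
\delta^l=\sigma_w^{-1}\,d^l\odot(W^{l+1})^{\top}\delta^{l+1},\qquad
\Gamma^l:=\nabla_{W^l}\Loss=\sigma_w^{-1}\,\delta^l(u^{l-1})^{\top}.
\end{equation}
The gradient independence assumption replaces $W^{l+1}$ in the first equation by an independent copy.

We use the Frobenius norm for gradients. The metrics studied in \cite{huang} are $g^l_{aa}=\|\Gamma_a^l\|^2/N^2$ and $g^l_{ab}=|\langle\Gamma_a^l,\Gamma_b^l\rangle|/N^2$. The gradient of the dropout objective is
\begin{equation}
\bar\Gamma^l=\nabla_{W^l}\,\E_p\Loss=\E_p\Gamma^l .
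\end{equation}
For one input and two independent masks, $\E\|\bar\Gamma^l\|^2=\E\langle\Gamma^l_a,\Gamma^l_b\rangle$. This is the mean of $N^2g^l_{ab}$ with the absolute value removed.

All limits are taken as $N\to\infty$. The depth $L$ and the layer $l\in\{1,\dots,L\}$ may depend on $N$, and $k=L+1-l$ is the distance from the output. We write $X\gtrsim_PY$ if $Y/X$ is tight, and $X\asymp_PY$ if this holds in both directions.

\section{Gradient Backpropagation}

We first compute the mask-averaged gradient with the true backward weights. We then turn to sampled gradients and to the regularities observed for them.

\subsection{Averaging over masks with the true weights}

Let $m(t,s)$ and $v(t,s)$ be the mean and the variance of $\sigma_w\,p\,\phi(t+\sqrt s\,g)/\rho$, where $p\sim\mathrm{Bernoulli}(\rho)$ is independent of $g$. The \emph{deterministic network} has the same weights and biases as the dropout network. It starts from $\hat u^0=\sigma_wx$ and $s^1=\sigma_w^2(1/\rho-1)\|x\|^2/N$, and follows
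\begin{equation}\label{eq:det}
\hat z^l=\sigma_w^{-1}W^l\hat u^{l-1}+b^l,\qquad \hat u^l_i=m(\hat z^l_i,s^l),\qquad s^{l+1}=\frac1N\sum_{i}v(\hat z^l_i,s^l).
\end{equation}
Its loss is $\hat\Loss=\ell_{s^{L+1}}(\hat z^{L+1})$, where $\ell_s(t)=\E\,\ell(t+\sqrt s\,g)$. We put $\hat\Gamma^l=\nabla_{W^l}\hat\Loss$, differentiating through the later variances as well as the later means. Computing all the $\hat\Gamma^l$ takes $O(LN^2)$ arithmetic operations and $O(LN)$ one-dimensional Gaussian integrals.

The relevant scale turns out to be
\begin{equation}
\Lambda_k=\chi_2^{\,k}+\frac{\cp^{\,2k}}{N}.
\end{equation}

\begin{theorem}[One deterministic pass]\label{thm:pass}
Assume (A1), (A2), $\cp^2\ne\chi_2$ and $L=o(N)$. For any choice of the layer $l$,
\[
\E\|\bar\Gamma^l-\hat\Gamma^l\|^2=o(N\Lambda_k),\qquad\text{and}\qquad
\frac{\|\bar\Gamma^l-\hat\Gamma^l\|}{\|\bar\Gamma^l\|}\to0\quad\text{in probability.}
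\]
\end{theorem}

\begin{theorem}[Depth scale]\label{thm:scale}
Under the same assumptions,
\[
\E\|\bar\Gamma^l\|^2\asymp N\Lambda_k,\qquad \|\bar\Gamma^l\|^2\asymp_PN\Lambda_k .
\]
Under the gradient independence assumption, the expectation has order $N\chi_2^k$ instead.
\end{theorem}

The gradient of the dropout objective therefore decays exponentially with $k$, even in the chaotic phase $\chi_1>1$. If $\cp^2<\chi_2$, its depth scale is the mean field one, $\xi_2=-1/\log\chi_2$. If $\cp^2>\chi_2$, the independence assumption fails after $\log N/\log(\cp^2/\chi_2)$ layers, and the depth scale becomes $-1/\log\cp^2$. This change cannot be seen by taking $N\to\infty$ at fixed depth.

\begin{corollary}[Cost of sampling]\label{cor:sampling}
Under the same assumptions, let $\Gamma^l_{(n)}$ be the average of $n$ gradients with independent masks. Then
\[
\frac{\E_p\|\Gamma^l_{(n)}-\bar\Gamma^l\|^2}{\|\bar\Gamma^l\|^2}=\frac{K_l-1}{n},\qquad\text{where}\quad
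K_l=\frac{\E_p\|\Gamma^l\|^2}{\|\bar\Gamma^l\|^2}\gtrsim_P\frac{\chi_1^k}{\Lambda_k}.
\]
If $\cp^2<\chi_1$, the last quantity is at least $\frac12\big(\chi_1/\max\{\chi_2,\cp^2\}\big)^k$, which grows exponentially in $k$.
\end{corollary}

For example, if $\cp^2<\chi_1$ and $k=\sqrt N$, sampling needs $e^{c\sqrt N}$ backward passes to match the single pass of Theorem~\ref{thm:pass}. The proofs are in the Supplemental Material and have four steps.
\begin{enumerate}
\item We run two dropout networks and the deterministic network on the same weights. The squared error is a combination of three inner products between their gradients.
\item Given the three forward passes, each weight matrix is a known matrix of rank at most three plus an independent Gaussian part. Each inner product then satisfies an exact linear recursion of fixed dimension. This takes the place of the gradient independence assumption.
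\item The coefficients of the recursion are averages over neurons. We show that, over $o(N)$ layers, their fluctuations cause an error of $o(\Lambda_k)$. The errors enter multiplicatively, so the exponential cancellation is preserved.
\item In the coordinates that matter, the coefficients of the deterministic network are conditional expectations of those of a dropout network. The three recursions therefore have the same leading term. A separate argument bounds the gradient from below.
\end{enumerate}

\subsection{Origin of the observed universality}

We now consider sampled gradients for two inputs $x_a,x_b$ with independent masks. Both inputs satisfy (A1) and (A2), they have the same norm, and $x_a\cdot x_b/N$ is fixed. They may coincide.

\begin{theorem}[Sampled gradients]\label{thm:pair}
Assume $\cp^2<\chi_1$ and fix $\epsilon>0$. Let $L\le N^{1-\epsilon}$, $l\ge\log^2N$ and $k\ge\epsilon\log N$. Then
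\begin{align*}
g^l_{aa}&=(1+o_P(1))\,\frac{q-\sigma_b^2}{\sigma_w^2N}\,\ell'(f_a)^2\,\chi_1^k,\\
g^l_{ab}&=(1+o_P(1))\,\frac{r-\sigma_b^2}{\sigma_w^2N}\,|\ell'(f_a)\ell'(f_b)|\,\Big|\chi_2^k+\frac{Y_N}{\sqrt N}\chi_1^k\Big|.
\end{align*}
Here $Y_N$ converges in law to a centered Gaussian, independent of $(f_a,f_b)$, with variance
\[
\frac{\sigma_w^4\,\E[\phi'(z_a)^2\phi'(z_b)^2]}{\rho^2(\chi_1^2-\chi_2^2)}.
\]
The same result holds under the gradient independence assumption.
\end{theorem}

Thus $g_{ab}$ follows $\chi_2$ up to $k_\times=\log N/(2\log(\chi_1/\chi_2))$ layers from the output, and $\chi_1$ afterwards. This agrees with the simulations of \cite{huang}, in which the theory matched only the last few layers. The $\chi_1$ law comes from a noise term of mean zero and does not depend on the reuse of weights.

When $k-k_\times\to\infty$, the variables $Ng_{aa}/\chi_1^k$ and $N^{3/2}g_{ab}/\chi_1^k$ have nondegenerate limit laws that do not depend on $k$. For a fixed number of independent networks, the ratio of sample variance to squared sample mean therefore has a limit law that does not depend on $k$ either. In this sense, the exponent $2$ conjectured in \cite{huang} is correct. Table~\ref{tab} summarizes the results.

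\begin{table}[t]
\centering
\caption{Orders of magnitude at distance $k$ from the output. In the last row, the first two entries require the assumptions of Theorem~\ref{thm:pair}, and the third those of Theorem~\ref{thm:scale}.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
 & $Ng_{aa}$ & $Ng_{ab}$ & $\|\bar\Gamma\|^2/N$\\
\midrule
mean field theory \cite{schoenholz} & $\chi_1^k$ & $\chi_2^k$ & $\chi_2^k$\\
conjectured rates \cite{huang} & $\chi_1^k$ & $\chi_1^k$ & --\\
this paper & $\chi_1^k$ & $\chi_2^k+\chi_1^k/\sqrt N$ & $\chi_2^k+\cp^{2k}/N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}

We check the assumptions for the usual activations. All statements here are analytic, and we report no numerical experiments.

\subsection{Sigmoidal networks}

Let $\phi$ be bounded, odd, nondecreasing, and concave on $[0,\infty)$, as are Tanh, Erf and Hard Tanh. Then $V$ is bounded and nondecreasing, and $0\le tV'(t)\le V(t)-\sigma_b^2$ because $0\le z\phi(z)\phi'(z)\le\phi(z)^2$. Hence $V(t)/t$ is strictly decreasing, and (A2) holds for all $\sigma_w,\sigma_b>0$.

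For $z\sim\mathcal N(0,q)$ we have $\cp=\sigma_w^2\E[z\phi(z)\phi'(z)]/(\rho q)$. The Cauchy--Schwarz inequality gives
\[
\cp^2\le\Big(1-\frac{\sigma_b^2}{q}\Big)\frac{\sigma_w^2}{\rho q}\,\E[z^2\phi'(z)^2]<\chi_1,
\]
where the last step uses that $\phi'(z)^2$ is nonincreasing in $|z|$. So whenever $\cp^2\ne\chi_2$, the exponential separation of Corollary~\ref{cor:sampling} applies.

\subsection{ReLU networks}

For ReLU, the functions $m$ and $v$ have closed forms, $V$ is affine, and $\cp=\chi_1=\sigma_w^2/(2\rho)$. Thus (A2) holds exactly when $\sigma_w^2$ is below the critical value $2\rho$ of \cite{pretorius}, and then $\cp^2<\chi_1$. Since $\chi_2\le\rho\chi_1$, we have
\[
\cp^2>\chi_2\qquad\text{whenever}\qquad 2\rho^2<\sigma_w^2<2\rho .
\]
The mean field depth scale is wrong throughout this interval. For $\rho=1/2$ and $\sigma_w^2=0.99$, it gives $\xi_2<1.43$, while the true depth scale is about $49.7$.

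\section{Discussion}

In this paper we have studied the gradient of the dropout objective at initialization with the true backward weights. For depth $o(N)$, under (A1), (A2) and $\cp^2\ne\chi_2$, one deterministic pass computes it with vanishing relative error, and its decay is set by the larger of $\chi_2$ and $\cp^2$. The factor $\chi_1$ measures the noise of sampling. This may be why both depth scales appear in the empirical formula of \cite{huang} for the trainable length, but we prove nothing about training.

Several questions remain. We have not treated the boundary $\cp^2=\chi_2$, depth proportional to width, or other architectures. Our error is relative to the gradient of one example, so it is not a relative bound for a sum over examples whose leading terms cancel. Finally, Corollary~\ref{cor:sampling} concerns the plain average of sampled gradients, and other randomized estimators may do better.

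\newpage
\begin{center}\textbf{\LARGE Supplemental Material}\end{center}
\setcounter{equation}{0}\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section{Theoretical derivation of the mask-averaged gradient}

We assume (A1), (A2), $\cp^2\ne\chi_2$ and $L=o(N)$. The constants $C$, $c>0$ and $\vartheta\in(0,1)$ do not depend on $N$, $L$ or $l$, and may change from line to line. We use repeatedly that Gaussian smoothing is injective on functions of polynomial growth, so that it does not turn a nonconstant continuous function into a constant.

\subsection{Three forward passes}

We run two dropout networks $a,b$ with independent masks and the deterministic network, labelled $0$, on the same input and weights. Put $X^l=\sqrt N\,W^l/\sigma_w$, a standard Gaussian matrix, and form the matrices with three columns
\[
Z^l=(\hat z^l,\ z_a^l-\hat z^l,\ z_b^l-\hat z^l),\qquad U^l=(\hat u^l,\ u_a^l-\hat u^l,\ u_b^l-\hat u^l).
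\]
With $\mathbf e_1=(1,0,0)^\top$ we have $Z^{l+1}=X^{l+1}U^l/\sqrt N+b^{l+1}\mathbf e_1^\top$. Given the earlier layers, the rows of $Z^{l+1}$ are therefore independent with law $\mathcal N(0,Q^{l+1})$, where
\[
Q^{l+1}=(U^l)^\top U^l/N+\sigma_b^2\,\mathbf e_1\mathbf e_1^\top .
\]
Call $R_l=(Q^l,s^l)$ the \emph{state} of layer $l$. The next state consists of averages over the neurons of layer $l$. Replacing these by their conditional expectations defines a map $\Phi(R_l)$. It is smooth where $Q$ is positive definite and $s>0$, as one sees by differentiating Gaussian densities.

Put $\bar s_l=q_l-r_l$. A \emph{mean field neuron} of layer $l$ consists of independent variables
\[
\hat z\sim\mathcal N(0,r_l),\qquad \xi_a,\xi_b\sim\mathcal N(0,\bar s_l),\qquad p_a,p_b\sim\mathrm{Bernoulli}(\rho).
\]
We set $z_a=\hat z+\xi_a$, $u_a=\sigma_wp_a\phi(z_a)/\rho$ and $d_a=\sigma_wp_a\phi'(z_a)/\rho$, and likewise for $b$. Then
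\[
\hat u:=m(\hat z,\bar s_l)=\E[u_a\mid\hat z],\qquad d_0:=\partial_tm(\hat z,\bar s_l)=\E[d_a\mid\hat z].
\]
Given $\hat z$, the variables labelled $a$ and $b$ are independent. Hence $\hat u$, $u_a-\hat u$ and $u_b-\hat u$ are orthogonal, and the orbit of $\Phi$ starting from $\E R_1$ is
\[
\bar R_l=\big(\mathrm{diag}(r_l,\bar s_l,\bar s_l),\ \bar s_l\big).
\]
Let $J_l$ be the Jacobian at $(r_l,\bar s_l)$ of the map $(r,s)\mapsto(\E m^2+\sigma_b^2,\ \E v)$, where $m,v$ are evaluated at $(\sqrt r\,g,s)$. Let $\bar\pi_l=\E d_ad_b=\E d_0^2$, which is positive.

\begin{lemma}\label{lem:mf}
We have $r_l\to r\in[\sigma_b^2,q)$, $0<\chi_2<1$ and $\chi_2\le\rho\chi_1$. The states $\bar R_l$ stay in a compact set on which $Q$ is positive definite and $s>0$, and they converge exponentially to a limit $R_*$. Every eigenvalue of $D\Phi(R_*)$ is $\cp$ or $\chi_2$. The matrix $J=\lim J_l$ has eigenvalues $\cp$ and $\chi_2$, and $J^\top(1,1)^\top=\cp(1,1)^\top$.
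\end{lemma}

\begin{proof}
The first part follows the analysis of \cite{schoenholz}. At variance $q$, the Hermite expansion of $\phi$ writes the covariance map as $H(t)=\sigma_b^2+\sum_jh_j(t/q)^j$ with $h_j\ge0$. Since $H(q)=\sigma_b^2+\rho(q-\sigma_b^2)<q$, it has a fixed point $r\in[\sigma_b^2,q)$. For $|y|\le1$ and $y_*=r/q$ we have $|y^j-y_*^j|\le|y-y_*|(1-y_*^j)/(1-y_*)$. Therefore
\[
|H(t)-r|\le\frac{H(q)-r}{q-r}\,|t-r|\qquad(|t|\le q),
\]
and the factor is less than $1$. As $q_l\to q$ and the covariance map is jointly continuous in variance and covariance, $r_l\to r$.

Gaussian integration by parts gives $\chi_2=H'(r)$, so $\chi_2<1$. Also $\chi_2=\E d_0^2>0$, and $\chi_2\le\rho\chi_1$ by Cauchy--Schwarz. The compactness claim follows from $r_l\ge\sigma_b^2$ and $\bar s_l\ge(1-\rho)(q_l-\sigma_b^2)>0$.

The map defining $J_l$ sends $r+s$ to $V(r+s)$. When $r+s=q$ is held fixed, it sends $r$ to $H(r)$. This proves the claims about $J$.

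To find the spectrum of $D\Phi(R_*)$, use the covariances of $(z_a,z_b,\hat z)$ as coordinates. The variances of $z_a$ and $z_b$ each evolve by $V$. The pair formed by the variance of $\hat z$ and $s$ evolves autonomously with Jacobian $J$. Each of the three remaining covariances depends only on these coordinates and on itself. Its derivative with respect to itself is $\E d_ad_b$ or $\E d_ad_0$, and both equal $\chi_2$. So $D\Phi(R_*)$ is block triangular with the stated eigenvalues. They have modulus less than $1$, so the convergence is exponential.
\end{proof}

\subsection{Products over many layers}

We will need finitely many averages over the neurons of layer $l$, including those that make up $R_{l+1}$. Each averaged function grows at most quadratically in the row of $Z^l$, and may depend smoothly on $R_l$. Let $\zeta_l$ be the vector of differences between these averages and their conditional expectations given the earlier layers. Put $\zeta_0=R_1-\bar R_1$. For a small constant $\eta$, define the good event
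\[
\good=\{|\zeta_l|\le\eta\ \text{ for }0\le l\le L\}.
\]
Call a sequence of matrices $T_l$ \emph{regular} if, on $\good$, we have $T_l=\mathcal T(R_l,\zeta_l)+O(1/N)$ for a smooth function $\mathcal T$. Its mean field value is $\bar T_l=\mathcal T(\bar R_l,0)$, which converges exponentially to $T=\mathcal T(R_*,0)$. Call an eigenvalue \emph{dominant} if it is real, nonzero, algebraically simple, and larger in modulus than all the others.

\begin{lemma}\label{lem:prod}
If $\eta$ is small enough, then $\Prob(\good^c)\le Ce^{-cN}$. For a regular sequence there is a random variable $\varepsilon_N\ge0$, with $\E[\one_\good\varepsilon_N^\nu]\to0$ for every $\nu>0$, such that on $\good$ the following hold.
\begin{itemize}
\item[(i)] $|R_l-\bar R_l|\le\varepsilon_N$ for $l\le L+1$, and $\|T_l-\bar T_l\|\le\varepsilon_N$ for $l\le L$.
\item[(ii)] If $T$ has a dominant eigenvalue $\lambda$, then for all $1\le i\le j\le L$,
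\[
\|\bar T_i\cdots\bar T_j\|\le C|\lambda|^{j-i+1},\qquad
\|T_i\cdots T_j-\bar T_i\cdots\bar T_j\|\le\varepsilon_N|\lambda|^{j-i+1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(1) \emph{Stability.} By Lemma~\ref{lem:mf}, $\Phi$ is a contraction near $R_*$ in some norm, and $\bar R_l$ enters this neighbourhood after a bounded number of steps. So if $\eta$ is small and $|\zeta_j|\le\eta$ for all $j<l$, induction gives
\begin{equation}\label{eq:stab}
|R_l-\bar R_l|\le C\sum_{j<l}\vartheta^{l-j}|\zeta_j| .
\end{equation}
In particular, $R_l$ stays in a compact set of nondegenerate states. Then $\zeta_l$ is conditionally a centered average of $N$ independent, uniformly subexponential vectors. Bernstein's inequality and a union bound give $\Prob(\good^c)\le Ce^{-cN}$.

(2) \emph{Accumulated error.} Set $\zeta_l$ to zero after the first layer at which $|\zeta_l|>\eta$. This changes nothing on $\good$, and the $\zeta_l$ remain martingale differences. With $l_1=\lceil N^{1/4}\rceil$ and $I$ ranging over intervals of layers, put
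\[
\Delta=\max_I\Big|\sum_{l\in I}\zeta_l\Big|+\sum_{l\le L}\min\{|\zeta_l|^2,1\}+\sum_{l\le l_1}|\zeta_l|+\frac LN+\frac1{\sqrt N}.
\]
Doob's inequality gives $\E\Delta\le C(\sqrt{L/N}+N^{-1/4})\to0$. For fixed $t$ and any unit vector $w$, the conditional expectations of
\[
e^{t\,w\cdot\zeta_l},\qquad e^{t\min\{|\zeta_l|^2,1\}},\qquad e^{t|\zeta_l|}
\]
are at most $1+C_t/N$, $1+C_t/N$ and $1+C_t/\sqrt N$, respectively. By Doob's and H\"older's inequalities, $\E e^{t\Delta}$ is bounded in $N$ for every $t$. Hence $\varepsilon_N=C\sqrt\Delta\,e^{C\Delta}$ tends to zero in every $L^\nu$. Claim (i) follows from \eqref{eq:stab}.

(3) \emph{Choice of norm.} For (ii), divide by $\lambda$. Choose a basis and a Euclidean norm in which $T=\mathrm{diag}(1,T')$ with $\|T'\|<1$. The largest singular value of $T$ is then simple, so
\begin{equation}\label{eq:sv}
\|T+F\|\le1+F_{11}+C\|F\|^2\qquad\text{for every matrix }F.
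\end{equation}
The first bound in (ii) follows from $\|\bar T_l\|\le1+C\vartheta^l$. For the second, split the interval at $l_1$ and treat the two parts separately.

(4) \emph{Layers $l\le l_1$.} By \eqref{eq:stab}, $\sum_{l\le l_1}\|T_l-\bar T_l\|\le C\Delta$. Telescoping bounds the difference of the two products by $C\Delta e^{C\Delta}$.

(5) \emph{Layers $l>l_1$.} Here $\bar T_l-T$ is smaller than any power of $N$. Put $w_l=R_l-R_*$ and $F_l=T_l-T$. By \eqref{eq:stab}, $\max|w_l|+\sum|w_l|^2\le C\Delta$. Moreover, $w_{l+1}-D\Phi(R_*)w_l$ is a fixed linear function of $\zeta_l$, up to $O(|w_l|^2)$. Summing over an interval $I$ and inverting $\mathrm{Id}-D\Phi(R_*)$ gives $|\sum_Iw_l|\le C\Delta$. A Taylor expansion of $\mathcal T$ now yields
\[
\max_I\Big\|\sum_{l\in I}F_l\Big\|+\sum_l\|F_l\|^2\le C\Delta .
\]
By \eqref{eq:sv}, every product over an interval has norm at most $e^{C\Delta}$. This proves the claim when $\Delta$ exceeds a small constant.

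Suppose that $\Delta$ is below that constant. Renumber the factors in the order in which they act, and let $y_n=(T+F_n)y_{n-1}$ with $|y_0|=1$, so that $|y_n|\le C$. Write $y_n=(y_n',y_n'')$ according to the blocks of $T$. Then
\[
|y_n''-(T')^ny_0''|\le C\sum_{i\le n}\|T'\|^{n-i}\|F_i\|,
\]
and by Young's inequality this sequence has $\ell^2$ norm at most $C\sqrt\Delta$. In particular $\sum_n|y_n''|^2\le C$. Next,
\[
y_n'=\big(1+(F_n)_{11}\big)y_{n-1}'+O(\|F_n\|\,|y''_{n-1}|).
\]
By Cauchy--Schwarz, the error terms sum to $O(\sqrt\Delta)$. The product of the factors $1+(F_n)_{11}$ over any interval is $1+O(\Delta)$. Hence $y_n=T^ny_0+O(\sqrt\Delta)$, which completes the proof.
\end{proof}

The bad event does not affect second moments of gradients. To see this, put
\[
\mathsf K=C^L\prod_{j\le L+1}\big(1+\|W^j\|_{\rm op}+\|b^j\|/\sqrt N\big).
\]
Propagating norms forward and backward gives $\|\Gamma^l\|\le CN\mathsf K^3$. The same bound holds for $\hat\Gamma^l$. Indeed, the map from $(\hat z,\sqrt{Ns})$ to the random vector $\sigma_wp\odot\phi(\hat z+\sqrt s\,\mathbf g)/\rho$, with $\mathbf g$ standard Gaussian in $\R^N$, is Lipschitz into $L^2$. Its mean is $\hat u$, and its centered $L^2$ norm is the next value of $\sqrt{Ns}$. So each layer of \eqref{eq:det} is Lipschitz in the variables $(\hat z,\sqrt{Ns})$, with constant $C(1+\|W\|_{\rm op})$. Since the layers are independent, $\E\mathsf K^{12}\le C^L$. By Cauchy--Schwarz and $L=o(N)$,
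\begin{equation}\label{eq:bad}
\E\big[\one_{\good^c}(\|\Gamma^l\|^2+\|\hat\Gamma^l\|^2)\big]\le CN^2C^Le^{-cN}=o(\chi_2^{L}).
\end{equation}

\subsection{An exact backward recursion}

Let $\F$ be generated by all masks and all the $Z^l$, including the output row $Z^{L+1}$. A layer's weights and biases influence the forward pass only through its $Z$. Thus the matrices $X^l$ are independent given $\F$. Conditioning each Gaussian row shows that, on $\good$,
\begin{equation}\label{eq:cond}
(X^{l+1})^\top=\frac{U^l(Q^{l+1})^{-1}(Z^{l+1})^\top}{\sqrt N}+(I-P_l)^{1/2}(G^{l+1})^\top,\qquad
P_l=\frac{U^l(Q^{l+1})^{-1}(U^l)^\top}{N}.
\end{equation}
Here the $G^l$ are independent standard Gaussian matrices, independent of $\F$, on an enlarged probability space. We have $0\preceq P_l\preceq I$, and $P_l$ has rank at most three.

Put $\delta_0^l=\partial\hat\Loss/\partial\hat z^l$ and $\kappa^l=2\,\partial\hat\Loss/\partial s^l$. For $c\in\{a,b,0\}$ define
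\[
\mu_c^l=(Q^l)^{-1}(Z^l)^\top\delta_c^l\in\R^3,
\]
and for $c=0$ append $\kappa^l$ as a fourth coordinate. In the next formulas, $U$ and $Z$ belong to layer $l$, and $m$, $v$ and their derivatives denote the vectors of values at $(\hat z_i^l,s^l)$. Let $D_a=\mathrm{diag}(d_a^l)$, $D_b=\mathrm{diag}(d_b^l)$ and $D_0=\mathrm{diag}(\partial_tm)$.

With $y=(X^{l+1})^\top\delta_0^{l+1}/\sqrt N$, the chain rule in \eqref{eq:det} reads
\[
\delta_0^l=D_0y+\frac{\kappa^{l+1}}{2N}\,\partial_tv,\qquad
\kappa^l=2\,\partial_sm\cdot y+\frac{\kappa^{l+1}}N\sum_i(\partial_sv)_i .
\]
Insert \eqref{eq:cond} here and in \eqref{eq:bp}. For all three networks we obtain
\begin{equation}\label{eq:rec}
\delta_c^l=D_ch_c+\frac1N\Omega_c\mu_c^{l+1},\qquad
\mu_c^l=\Psi_c^\top h_c+A_{c,l}\,\mu_c^{l+1},\qquad
h_c=\frac{(I-P_l)^{1/2}(G^{l+1})^\top\delta_c^{l+1}}{\sqrt N}.
\end{equation}
For $c=a,b$, the coefficients are
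\[
\Omega_c=D_cU,\qquad\Psi_c=D_cZ(Q^l)^{-1},\qquad A_{c,l}=(Q^l)^{-1}Z^\top\Omega_c/N.
\]
For $c=0$, they are
\[
\Omega_0=\big(D_0U,\ \tfrac12\partial_tv\big),\qquad
\Psi_0=\big(D_0Z(Q^l)^{-1},\ 2\partial_sm\big),\qquad
A_{0,l}=\frac1N\begin{pmatrix}(Q^l)^{-1}Z^\top\Omega_0\\[2pt] \big(2(\partial_sm)^\top U,\ \sum_i(\partial_sv)_i\big)\end{pmatrix}.
\]

Fix one of the pairs $(c,c')=(a,b),(a,0),(0,0)$. Let $S_l$ and $M_l$ be the conditional expectations of $\langle\delta_c^l,\delta_{c'}^l\rangle$ and $\mu_c^l(\mu_{c'}^l)^\top$ given $\F$. Given $\F$ and the higher layers of the backward pass, $h_c$ and $h_{c'}$ are centered, with cross-covariance $\langle\delta_c^{l+1},\delta_{c'}^{l+1}\rangle(I-P_l)/N$. Hence
\begin{equation}\label{eq:mom}
S_l=\pi_lS_{l+1}+\frac1N\langle B_l,M_{l+1}\rangle,\qquad
M_l=A_{c,l}M_{l+1}A_{c',l}^\top+S_{l+1}\Xi_l,
\end{equation}
where
\[
\pi_l=\frac{\mathrm{tr}(D_cD_{c'}(I-P_l))}N,\qquad B_l=\frac{\Omega_c^\top\Omega_{c'}}N,\qquad \Xi_l=\frac{\Psi_c^\top(I-P_l)\Psi_{c'}}N .
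\]
The rows of $\Omega_c$ and $\Psi_c$ grow at most linearly in the row of $Z$, and $D_c$ is bounded. So all these coefficients are regular.

None of the coefficients depends on the output row $Z^{L+1}$. We may therefore also average over this row, which preserves \eqref{eq:mom}. We do so until the end of Section~\ref{sec:second}. Then $(S_{L+1},M_{L+1})$ is a smooth function of $R_{L+1}$, and a bar denotes its value at $\bar R_{L+1}$.

\subsection{Matching the three second moments}\label{sec:second}

We single out two \emph{principal} coordinates of $\mu_c$. They are coordinates $1,2$ for $c=a$, coordinates $1,3$ for $c=b$, and coordinates $1,4$ for $c=0$. We list them first.

\begin{lemma}\label{lem:match}
For every $c$ and $l$, we have $\bar A_{c,l}=\mathrm{diag}(J_l^\top,\bar\pi_lI)$. For all three pairs, the mean field value of $\pi_l$ is $\bar\pi_l$. The number $\bar S_{L+1}$ and the principal $2\times2$ blocks of $\bar B_l$, $\bar\Xi_l$ and $\bar M_{L+1}$ are the same for the three pairs.
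\end{lemma}

\begin{proof}
For a mean field neuron, the principal parts of the rows of $\Omega_c$ and $\Psi_c$ are
\begin{align*}
\omega_a&=d_a\,(\hat u,\ u_a-\hat u), & \psi_a&=d_a\,(\hat z/r_l,\ \xi_a/\bar s_l),\\
\omega_0&=\tfrac12(\partial_tm^2,\ \partial_tv), & \psi_0&=(d_0\hat z/r_l,\ 2\partial_sm),
\end{align*}
and likewise for $b$. We regard these as column vectors. Differentiating $m=\E[u_a\mid\hat z]$ and $m^2+v=\E[u_a^2\mid\hat z]$ in $t$ and in $s$ gives
\begin{equation}\label{eq:ce}
\E[\omega_a\mid\hat z]=\omega_0,\qquad \E[\psi_a\mid\hat z]=\psi_0,\qquad
\E[\xi_a\omega_a/\bar s_l\mid\hat z]=(\partial_sm^2,\ \partial_sv).
\end{equation}
Also $\E[\hat z\,\omega_0]/r_l=\partial_r(\E m^2,\E v)$. So for each $c$, the principal block of $\bar A_{c,l}$ has rows $\partial_r(\E m^2,\E v)$ and $\partial_s(\E m^2,\E v)$. This is $J_l^\top$.

A nonprincipal coordinate of network $c$ corresponds to a dropout network $e\ne c$. Its row in $A_{c,l}$ carries the factor $\xi_e$, and its column carries the factor $u_e-\hat u$. Both have mean zero given $\hat z$ and the variables of the other dropout network. Thus all off-diagonal entries in this row and column vanish. The diagonal entry is $\E[\xi_ed_c(u_e-\hat u)]/\bar s_l=\E d_cd_e=\bar\pi_l$.

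By \eqref{eq:ce} and conditional independence, for each of the three pairs,
\[
\E d_cd_{c'}=\E d_0^2,\qquad \E\omega_c\omega_{c'}^\top=\E\omega_0\omega_0^\top,\qquad \E\psi_c\psi_{c'}^\top=\E\psi_0\psi_0^\top .
\]
It remains to treat the term with $P_l$ in $\Xi_l$. Since the mean field value of $Q^{l+1}$ is diagonal, this term is a sum over the three columns of $U$. The column $u_e-\hat u$ contributes nothing, because it is orthogonal to at least one of $\psi_c,\psi_{c'}$. So the principal block of $\bar\Xi_l$ is
\[
\E\psi_0\psi_0^\top-\E[\psi_0\hat u]\,\E[\psi_0\hat u]^\top/r_{l+1}
\]
in all three cases. At the output, $\delta_a^{L+1}=\ell'(\hat z+\xi_a)$, $\delta_0^{L+1}=\ell_s'(\hat z)$ and $\kappa^{L+1}=2\partial_s\ell_s(\hat z)$. The same argument applies with $d_a$ replaced by $\ell'(z_a)$ and $m$ by $\ell_s$.
\end{proof}

\begin{lemma}\label{lem:second}
There is a deterministic number $S_l^*=O(\Lambda_k)$, the same for the three pairs, such that $\E[\one_\good|S_l-S_l^*|]=o(\Lambda_k)$.
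\end{lemma}

\begin{proof}
Write \eqref{eq:mom} as $(S_l,M_l)=T_l(S_{l+1},M_{l+1})$. The sequence $T_l$ is regular, and its mean field value is the triangular map
\[
\bar T_l(S,M)=\big(\bar\pi_lS,\ \bar A_{c,l}M\bar A_{c',l}^\top+S\,\bar\Xi_l\big).
\]
Let $(\bar S_l,\bar M_l)=\bar T_l\cdots\bar T_L(\bar S_{L+1},\bar M_{L+1})$. By Lemmas~\ref{lem:mf} and~\ref{lem:match}, the limit $T$ has the eigenvalues $\chi_2$ and $\cp^2$, and all the others are $\cp\chi_2$ or $\chi_2^2$. These last two have modulus less than $\chi_2$. Since $\cp^2\neq\chi_2$, the eigenvalue $\lambda=\max\{\chi_2,\cp^2\}$ is dominant.

Solving the first equation of \eqref{eq:mom} gives
\begin{equation}\label{eq:duh}
S_l=\pi_l\cdots\pi_L\,S_{L+1}+\frac1N\sum_{j=l}^L\pi_l\cdots\pi_{j-1}\,\langle B_j,M_{j+1}\rangle .
\end{equation}
Apply Lemma~\ref{lem:prod} to $\pi_j$, $B_j$ and $T_j$. On $\good$, the first term of \eqref{eq:duh} differs from its barred version by $o(\chi_2^k)$ in $L^1$. The $j$th summand differs from its barred version by $o(\chi_2^{j-l}\lambda^{L-j})$ in $L^1$, uniformly in $j$, and the barred version is $O(\chi_2^{j-l}\lambda^{L-j})$. Moreover,
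\[
\frac1N\sum_{j=l}^L\chi_2^{j-l}\lambda^{L-j}\le
\begin{cases}C\cp^{2k}/N,&\cp^2>\chi_2,\\ Ck\chi_2^k/N,&\cp^2<\chi_2,\end{cases}
\]
which is $O(\Lambda_k)$ in both cases. So up to $o(\Lambda_k)$ we may put bars on every quantity on the right side of \eqref{eq:duh}.

Since the $\bar A_{c,j}$ are block diagonal, the four blocks of $\bar M_j$ evolve separately. Each nonprincipal block evolves by linear maps that converge to one of spectral radius at most $\max\{|\cp|,\chi_2\}\chi_2<\chi_2$. It is driven by $\bar S_{j+1}=O(\chi_2^{L-j})$, so it is itself $O(\chi_2^{L-j})$. These blocks contribute $O(k\chi_2^k/N)=o(\Lambda_k)$ to \eqref{eq:duh}. Let $S_l^*$ be what remains after discarding them. By Lemma~\ref{lem:match}, it is the same for the three pairs.
\end{proof}

\subsection{Lower bounds in probability}

\begin{lemma}\label{lem:lower}
We have $\|\delta_0^l\|^2\gtrsim_P\Lambda_k$ and $\|\delta_a^l\|^2\gtrsim_P\chi_1^k$.
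\end{lemma}

\begin{proof}
(1) \emph{The bounds $\chi_2^k$ and $\chi_1^k$.} Let $\Pi$ be the orthogonal projection onto the complement of the columns of $\Omega_c$ at layer $j$. Applying $\Pi$ to \eqref{eq:rec} gives
\begin{equation}\label{eq:theta}
\|\delta_c^j\|^2\ge\Theta_j\|\delta_c^{j+1}\|^2,\qquad
\Theta_j=\frac1N\|\Pi D_c(I-P_j)^{1/2}\mathbf g_j\|^2,\qquad
\mathbf g_j=\frac{(G^{j+1})^\top\delta_c^{j+1}}{\|\delta_c^{j+1}\|}.
\end{equation}
If $\delta_c^{j+1}=0$, use any fixed unit vector in its place. The $\mathbf g_j$ are independent standard Gaussian vectors, independent of $\F$. Given $\F$, the $\Theta_j$ are thus independent, with mean $\mathrm{tr}(D_c^2)/N+O(1/N)$ and variance $O(1/N)$. On $\good$, their product over an interval has relative conditional variance at most $(1+C/N)^L-1\to0$.

By Lemma~\ref{lem:prod}, this product equals $1+o_P(1)$ times the product of the mean field values $\E d_c^2$. These values are positive and converge exponentially, to $\chi_2$ for $c=0$ and to $\chi_1$ for $c=a$. The functions $\ell'$ and $\ell_s'$ are strictly increasing, and the output is a nondegenerate Gaussian, so $|\delta_c^{L+1}|\gtrsim_P1$. Therefore $\|\delta_a^l\|^2\gtrsim_P\chi_1^k$ and $\|\delta_0^l\|^2\gtrsim_P\chi_2^k$.

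It remains to show $\|\delta_0^l\|^2\gtrsim_P\cp^{2k}/N$ when $\cp^2>\chi_2$. Passing to subsequences, we may assume $k\to\infty$, since the bound just proved suffices for bounded $k$. We drop the index $0$. Put $j=l+j_0$, where $j_0$ is a large constant chosen below. By \eqref{eq:theta}, it is enough to bound $\|\delta^j\|$ from below.

(2) \emph{Removing two Gaussian terms.} Any Gaussian vector $Y$ with nonzero mean satisfies
\begin{equation}\label{eq:ball}
\Prob(\|Y\|\le t\|\E Y\|)\le Ct\qquad(0<t\le1/2).
\end{equation}
To see this, project on the direction of $\E Y$, and note that the density of $\mathcal N(1,\sigma^2)$ on $[-1/2,1/2]$ is bounded uniformly in $\sigma$.

Let $(\check\delta,\check\mu)$ solve \eqref{eq:rec} with $G^{L+1}$ replaced by zero. Given $\F$ and the other $G^i$, the vector $\delta^j$ is Gaussian with mean $\check\delta^j$. Given $\F$ and the $G^i$ with $i>j+1$, the vector $\check\delta^j$ is Gaussian with mean $\Omega\check\mu^{j+1}/N$. Two applications of \eqref{eq:ball} give
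\begin{equation}\label{eq:twoball}
\|\delta^j\|^2\gtrsim_P\frac1N(\check\mu^{j+1})^\top B_j\,\check\mu^{j+1},
\end{equation}
where $B_j$ belongs to the pair $(0,0)$.

(3) \emph{The size of $\check\mu$.} The second moments of the modified process given $\F$ satisfy \eqref{eq:mom}, started from $S_{L+1}=0$ and $M_{L+1}=\mu^{L+1}(\mu^{L+1})^\top$. By \eqref{eq:duh} and Lemma~\ref{lem:prod}, they obey $S_i=O_P(\cp^{2(L-i)}/N)$, uniformly in $i$.

Since $|\cp|>\cp^2>\chi_2$, the eigenvalue $\cp$ is dominant for $\lim\bar A_i$, and Lemma~\ref{lem:prod} applies to the $A_i$. Given $\F$, the vector $\check\mu^{j+1}$ has mean $A_{j+1}\cdots A_L\mu^{L+1}$. Its covariance is
\[
\sum_{i=j+1}^LS_{i+1}\,(A_{j+1}\cdots A_{i-1})\,\Xi_i\,(A_{j+1}\cdots A_{i-1})^\top=O_P\Big(\frac kN\,\cp^{2(L-j)}\Big).
\]
As $k=o(N)$, it follows that
\[
\cp^{-(L-j)}\check\mu^{j+1}=(\alpha\cdot\mu^{L+1})\,\mathbf w+O(\vartheta^{j_0})|\mu^{L+1}|+o_P(1).
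\]
Here $\mathbf w$ and $\alpha$ are the right and left eigenvectors of $\lim\bar A_i$ for $\cp$, normalized by $\alpha\cdot\mathbf w=1$. Both are supported on the principal coordinates, where $\mathbf w=(1,1)$.

(4) \emph{Nondegeneracy.} The variable $\alpha\cdot\mu^{L+1}$ converges in law to
\[
\alpha_1\hat z\,\ell_s'(\hat z)/r+\alpha_2\,\ell_s''(\hat z),\qquad \hat z\sim\mathcal N(0,r),\quad s=q-r .
\]
This is a real analytic function of $\hat z$. If $\alpha_2\neq0$, it is nonzero at the origin, because $\ell_s''>0$. If $\alpha_2=0$, it is again not identically zero, because $\ell_s'$ is strictly increasing. So the limit is nonzero almost surely.

Finally, at the fixed point, $\mathbf w^\top\bar B\,\mathbf w=\frac14\E[(\partial_t(m^2+v))^2]$. This is positive, because $m^2+v$ is a multiple of the Gaussian smoothing of the nonconstant function $\phi^2$.

Given any failure probability, we can thus choose $j_0$ and then $c>0$ so that, outside an event of that probability, the right side of \eqref{eq:twoball} is at least $c\,\cp^{2k}/N$ for large $N$.
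\end{proof}

\subsection{Proofs of Theorems~\ref{thm:pass} and~\ref{thm:scale} and of Corollary~\ref{cor:sampling}}

Write $\Gamma_0=\hat\Gamma^l$ and $u_0=\hat u$. For each of the three pairs,
\[
\langle\Gamma_c,\Gamma_{c'}\rangle=\sigma_w^{-2}\langle\delta_c^l,\delta_{c'}^l\rangle\,\langle u_c^{l-1},u_{c'}^{l-1}\rangle .
\]
On $\good$, the quantity $\langle u_c^{l-1},u_{c'}^{l-1}\rangle/N$ is bounded and lies within $C\varepsilon_N$ of $r_l-\sigma_b^2$. The numbers $r_l-\sigma_b^2$ are bounded away from zero, since each of them and their limit is the second moment of a nonzero $\hat u$. By Lemma~\ref{lem:second} and \eqref{eq:bad},
\begin{equation}\label{eq:three}
\E\langle\Gamma_c,\Gamma_{c'}\rangle=N\sigma_w^{-2}(r_l-\sigma_b^2)S_l^*+o(N\Lambda_k).
\end{equation}
Given the weights and biases, $\Gamma_a$ and $\Gamma_b$ are independent with mean $\bar\Gamma^l$. Therefore
\[
\E\|\bar\Gamma^l-\hat\Gamma^l\|^2=\E\langle\Gamma_a,\Gamma_b\rangle-2\,\E\langle\Gamma_a,\Gamma_0\rangle+\E\|\Gamma_0\|^2=o(N\Lambda_k).
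\]
Lemma~\ref{lem:lower} gives $\|\hat\Gamma^l\|^2\gtrsim_PN\Lambda_k$. Together with Markov's inequality, this proves Theorem~\ref{thm:pass}.

It also shows that $\|\bar\Gamma^l\|^2\gtrsim_PN\Lambda_k$, and hence that $\E\|\bar\Gamma^l\|^2\ge cN\Lambda_k$. The matching upper bounds follow from \eqref{eq:three} and Markov's inequality.

With independent backward weights, \eqref{eq:rec} holds with $P_l=0$ and without the term $\Omega_c\mu_c/N$. Then only the first term of \eqref{eq:duh} remains. Its mean field value is $\bar\pi_l\cdots\bar\pi_L\,\bar S_{L+1}\asymp\chi_2^k$, since $\bar S_{L+1}=\E\,\ell_s'(\hat z)^2\asymp1$. The same argument gives order $N\chi_2^k$ for the mean squared averaged gradient. This proves Theorem~\ref{thm:scale}.

The identity in Corollary~\ref{cor:sampling} is the formula for the variance of a sample mean. By Lemma~\ref{lem:lower}, for every $\epsilon>0$ there is $c>0$ such that $\|\Gamma^l\|^2\ge cN\chi_1^k$ with probability at least $1-\epsilon$, jointly over parameters and masks. So with probability at least $1-2\epsilon$ over the parameters, this bound has conditional probability at least $1/2$ over the masks. Hence $\E_p\|\Gamma^l\|^2\gtrsim_PN\chi_1^k$, and the corollary follows from Theorem~\ref{thm:scale}. \qed

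\section{Theoretical derivation of the sampled gradient metrics}

We prove Theorem~\ref{thm:pair}. Now take $Z=(z_a,z_b)$ and $U=(u_a,u_b)$, and let the state be the $2\times2$ matrix $Q=U^\top U/N+\sigma_b^2(1,1)^\top(1,1)$. The mean field covariance satisfies $|r_l|\le\sigma_b^2+\rho(q_l-\sigma_b^2)<q_l$. The contraction in Lemma~\ref{lem:mf} holds on all of $[-q,q]$, so the state converges to the same variance $q$ and covariance $r$. Lemma~\ref{lem:prod} and equations \eqref{eq:cond} and \eqref{eq:rec} hold with the same proofs. The limit of $A_{a,l}$ is triangular with diagonal entries $\cp$ and $\chi_2$, by Gaussian integration by parts. Its spectral radius is thus less than $\sqrt{\chi_1}$, and the same is true for $b$.

Write $X\prec Y$, or $X=O_\prec(Y)$, if $\Prob(|X|>N^{t}Y)\le N^{-t'}$ for all $t,t'>0$ and large $N$, uniformly over layers. Such bounds hold for all layers at once. For layers $j\ge\log^2N$, \eqref{eq:stab} and Bernstein's inequality show that all averages are within $O_\prec(N^{-1/2})$ of their values at the fixed point. The factors $\ell'(f_a)$ and $\ell'(f_b)$ are nonzero almost surely. We divide them out, so that $\delta_a^{L+1}=\delta_b^{L+1}=1$.

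(1) \emph{One step.} At layer $j$, put
\[
\mathbf g_c=\frac{(G^{j+1})^\top\delta_c^{j+1}}{\|\delta_c^{j+1}\|},\qquad
\nu_c^j=\frac{\mu_c^j}{\|\delta_c^j\|},\qquad
t_{cc'}=\frac{\langle\delta_c^j,\delta_{c'}^j\rangle}{\|\delta_c^{j+1}\|\,\|\delta_{c'}^{j+1}\|}.
\]
By \eqref{eq:theta}, $t_{cc}\ge\chi_1-O_\prec(N^{-1/2})$. By \eqref{eq:rec},
\[
\nu_c^j=\big(A_{c,j}\nu_c^{j+1}+O_\prec(1)\big)/\sqrt{t_{cc}} .
\]
In a suitable norm this is a contraction plus an error $O_\prec(1)$. Since $\nu_c^{L+1}\prec1$, we get $\nu_c^j\prec1$ for all $j\ge l$.

It follows that $(I-P_j)^{1/2}\mathbf g_c+U\nu_c^{j+1}/\sqrt N$ differs from $\mathbf g_c$ by a vector of norm $O_\prec(1)$ in the column space of $U$. This space is $\F$-measurable and has dimension at most two, so the projection of $D_cD_{c'}\mathbf g_{c'}$ onto it is also $O_\prec(1)$. Therefore
\begin{equation}\label{eq:t}
t_{cc'}=\langle D_c\mathbf g_c,D_{c'}\mathbf g_{c'}\rangle/N+O_\prec(1/N).
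\end{equation}

(2) \emph{Norms.} There are at most $N^{1-\epsilon}$ layers, so the errors in \eqref{eq:t} sum to $o_P(1)$. Treating the product of the main terms as in step (1) of Lemma~\ref{lem:lower} gives $\|\delta_c^l\|^2=(1+o_P(1))\chi_1^k$.

(3) \emph{Angle.} Let $\gamma_j$ be the cosine of the angle between $\delta_a^j$ and $\delta_b^j$, so that $\gamma_{L+1}=1$. Put $\theta=\chi_2/\chi_1\in(0,1)$. We can write
\[
\mathbf g_b=\gamma_{j+1}\mathbf g_a+\sqrt{1-\gamma_{j+1}^2}\,\mathbf g_\perp,
\]
where the vectors $\mathbf g_a,\mathbf g_\perp$ of all layers are independent standard Gaussians, independent of $\F$. Put $n_j=\langle D_aD_b\mathbf g_a,\mathbf g_\perp\rangle/N$, which is $O_\prec(N^{-1/2})$. Since $\gamma_j=t_{ab}/\sqrt{t_{aa}t_{bb}}$, equation \eqref{eq:t} gives
\[
\gamma_j=\theta\gamma_{j+1}+n_j/\chi_1+O_\prec\big(|\gamma_{j+1}|N^{-1/2}+N^{-1}\big).
\]
In particular, $\gamma_j=\theta^{L+1-j}+O_\prec(N^{-1/2})$.

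Because $k\ge\epsilon\log N$, we have $\theta^{k/2}\le N^{-c}$. So $\gamma_{j+1}\prec N^{-c}$ for $l\le j<l+k/2$, and the contributions of the higher layers to $\gamma_l-\theta^k$ are damped by $N^{-c}$. Hence
\[
Y_N:=\sqrt N(\gamma_l-\theta^k)=\frac{\sqrt N}{\chi_1}\sum_{l\le j<l+k/2}\theta^{j-l}n_j+o_P(1).
\]
Given $\F$ and the vectors $\mathbf g_a$, the first term on the right is a centered Gaussian. Its variance converges in probability to $\E[d_a^2d_b^2]/(\chi_1^2(1-\theta^2))$, which is the variance stated in the theorem. Since this limit is deterministic, $Y_N$ is asymptotically independent of $(f_a,f_b)$.

(4) \emph{Conclusion.} We have $\|u_a^{l-1}\|^2/N\to q-\sigma_b^2$ and $\langle u_a^{l-1},u_b^{l-1}\rangle/N\to r-\sigma_b^2>0$ in probability. Multiplying by these quantities and restoring the factors $\ell'$ gives the two formulas. With independent backward weights, \eqref{eq:t} holds with no error term, and the rest of the proof is unchanged. \qed

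\end{document}
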